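\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\boldsymbol\kappa}

\title{Nonsmooth Decentralized Learning on Mobile Networks via a Non-Coherent Over-the-Air Exact Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper removes the smoothness assumption from Non-Coherent Over-The-Air (NCOTA) decentralized gradient descent and doubles its convergence exponent. That algorithm is known to come within distance about $K^{-1/4}$ of the optimum in $K$ frames, for smooth, strongly-convex losses on a static network. We keep its update rule and frame length and change the waveform, so that the fading channel computes a smoothed exact penalty for disagreement. For Lipschitz convex losses with a strongly-convex average, the root-mean-square distance becomes $\mathcal O(\sqrt{\chi/K})$ whenever the network's signal-to-noise ratio is at least one, where $\chi$ is the inverse spectral gap. The bound is uniform in the number of nodes and in the dimension $d$. It allows an optimum on the boundary of the constraint set, and unknown pathloss that changes adversarially in every frame. It holds under an average-energy constraint; if every frame must have the same energy, $\chi$ is replaced by $\chi+(\ln K)^2/d$. We also treat arbitrary signal-to-noise ratios, convex losses and weakly-convex losses. Lower bounds show that the exponent $1/2$ is optimal among dimension-free guarantees and that the factor $\chi$ cannot be reduced.
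\end{abstract}

\section{Introduction}
In decentralized federated learning, $N\geq2$ devices cooperate without a server to find
\begin{equation}\label{P}
\bw^*\in\arg\min_{\bw\in\W}F(\bw),\qquad F(\bw)\triangleq\frac1N\sum_{i=1}^Nf_i(\bw),\tag{P}
\end{equation}
where the loss $f_i$ is private to node $i$ and $\W\subset\mathbb R^d$ is compact and convex. In Decentralized Gradient Descent (DGD) \cite{nedic}, each node moves toward its neighbors and against its own gradient. Over a wireless medium, the first of these moves usually needs scheduling and channel state information (CSI).

Michelusi's NCOTA-DGD \cite{icc} needs neither. Nodes transmit simultaneously, and node $i$ updates its model as
\begin{equation}\label{update}
\bw_{i,k+1}=\Pi[\bw_{i,k}+\gamma_k\bd_{i,k}-\eta_k\bg_{i,k}].
\end{equation}
Here $\Pi$ projects onto $\W$, $\bg_{i,k}$ is a local gradient, and $\gamma_k,\eta_k$ are stepsizes. The signal $\bd_{i,k}$, read from received energies, is an unbiased estimate of $\sum_j\Lambda_{i,j}(\bw_{j,k}-\bw_{i,k})$, where $\Lambda_{i,j}$ is the unknown average channel gain. Theorem 1 of \cite{icc} assumes that every $f_i$ is smooth and strongly convex, that $\bw^*$ is interior to $\W$, and that the gains are constant. Its error bound contains a noise term of order $d\gamma/\sqrt\eta$ and a bias of order $\eta/\gamma$. Balancing them gives a distance of order $\sqrt{d\chi}\,K^{-1/4}$ at best, where $\chi$ is the inverse spectral gap. The assumptions exclude hinge and absolute losses, $\ell_1$ regularization, active constraints and moving nodes.

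The bias arises because linear consensus penalizes disagreement quadratically. A penalty that grows like $\|\bw_j-\bw_i\|$ is exact, so a constant ratio $\eta/\gamma$ would suffice. Its gradient, however, is a nonlinear function of each neighbor's offset, while the receiver observes only a faded sum of all transmissions.

We propose NCOTA-EP (Exact Penalty), which obtains such a signal from the sum. Nodes encode random projections of their models as phases, at a random scale. Each receiver applies a quadratic detector whose fading noise vanishes when its neighbors agree with it. This noise is then offset by the decrease in disagreement that the same step produces. The update is still \eqref{update}, and a node keeps only its model between frames. With the frame length of \cite{icc} and a signal-to-noise ratio (SNR) of at least one, the distance to the optimum improves as follows:
\[
\sqrt{d\chi}\;K^{-1/4}\quad\longrightarrow\quad\sqrt{\chi+(\ln K)^2/d}\;K^{-1/2}.
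\]
The logarithm disappears if energy is constrained only on average. Smoothness, strong convexity of the individual losses, an interior optimum and constant gains are no longer assumed. The costs are a random seed shared by the nodes and at most $d$ inner products per frame.

The journal version \cite{tsp} of \cite{icc} allows decreasing stepsizes and more general fading, and \cite{ir} uses a shared seed to reject interference. Both have the distance rate $K^{-1/4}$. The work \cite{deng} studies non-coherent average consensus through DGD, and \cite{wen} attains noiseless rates for smooth losses with a server. The scheme of \cite{agrawal} permits nonsmooth losses and changing networks, but assumes that all losses share a minimizer, and its guarantee is asymptotic. When the mixing weights are known, noisy DGD on time-varying graphs again has distance rate $K^{-1/4}$ \cite{dimix}. Gradient tracking approaches $K^{-1/2}$ for smooth losses on a static graph with known weights \cite{vra}. For nonsmooth losses under persistent quantization noise, \cite{doan} obtains objective gaps of order $K^{-1/3}$ (strongly convex) and $K^{-1/4}$ (convex), up to logarithms.

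Several of our ingredients are known. Total-variation and sign couplings were used as exact penalties in \cite{tv,sign}, where each neighbor is observed separately. Moniqua \cite{moniqua} sends models modulo a small number over error-free links, given an a priori bound on disagreement. Phase modulation over a multiple-access channel appears in \cite{cm}. We also use random Fourier features \cite{rr} and importance sampling of a scale \cite{rg}. Our contribution is a waveform and detector that realize an exact penalty under superposition and unknown fading, together with their analysis.

Sec.~\ref{model} describes NCOTA-EP, and Sec.~\ref{conv} states its guarantees. Sec.~\ref{lower} gives lower bounds, and Sec.~\ref{concl} concludes. All proofs are in the Appendix.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $[\bv]_l$ is the $l$th entry of $\bv$, $\mathrm j$ is the imaginary unit, and $\overline z$ is the conjugate of $z\in\mathbb C$. A sign vector is a uniformly random element of $\{\pm1\}^d$. We write $F^*=F(\bw^*)$ and $H(u)=\min\{u^2,|u|\}$.

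\section{System Model and NCOTA-EP}\label{model}
Let $2R$ be the diameter of $\W$. As in \cite{icc}, a frame has two slots, and each half-duplex node transmits in one slot and listens in the other. A slot has $M\geq3$ samples and an energy budget $ME$. The choice in \cite{icc} is $M=d+1$, but we allow shorter slots as well. The design parameters are an integer $m$ with $1\leq m\leq\min\{d,M/3\}$ and deterministic positive sequences $\eta_k$, $\gamma_k$ and $\delta_k$. We call $\delta_k$ the resolution.

\subsection{Phase-based Encoding}
In frame $k$, the nodes use shared randomness to draw a scale $s$ with density $p$. The scale determines a number of probes $n\leq m$ and a sample energy $E_s$, according to one of two profiles.

\emph{Profile F (fixed energy).} Let $S_k=\ln(3+13R\sqrt d/\delta_k)$. For $s\in[0,S_k]$, set
\[
p(s)=\frac{e^{-s/4}}8+\frac{1+e^{-S_k/4}}{2S_k},\qquad n=\lceil me^{-s/2}\rceil,\qquad E_s=\frac{ME}{3n}.
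\]

\emph{Profile A (average energy).} For $s\in[0,\infty)$, set
\[
p(s)=\frac34e^{-3s/4},\qquad n=m,\qquad E_s=\frac{ME}{9m}e^{s/2}.
\]
Under profile A, the quantity $S_k$ in all bounds below is to be read as zero.

The nodes also draw common independent sign vectors $\ba_1,\dots,\ba_n$. We call $(s,\ba_1,\dots,\ba_n)$ the codebook of the frame. Node $i$ forms
\begin{equation}\label{tx}
\theta_{i,l}=\frac{\pi e^{-s}}{\delta_k}\ba_l^\top\bw_{i,k},\qquad
[\mathbf x_{i,k}]_{3l-2+t}=\sqrt{E_s}\,e^{\mathrm jt\theta_{i,l}},
\end{equation}
for $l=1,\dots,n$ and $t=0,1,2$, and sets the other samples to zero. The transmitted energy $3nE_s$ equals $ME$ in every frame under profile F, as in \cite{icc}. Under profile A its mean is $ME$, since $\E[e^{s/2}]=3$.

\subsection{Transmission over a time-varying wireless channel}
Node $i$ receives
\begin{equation}\label{rx}
\mathbf y_{i,k}=\sum_jh_{i,j}^k\mathbf x_{j,k}+\mathbf n_{i,k},\qquad
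h_{i,j}^k\sim\mathcal{CN}(0,\Lambda_{i,j}^k),\quad\mathbf n_{i,k}\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_M).
\end{equation}
The average gains are reciprocal, $\Lambda^k_{i,j}=\Lambda^k_{j,i}$. We set $\Lambda^k_{i,j}=0$ when $i$ and $j$ transmit in the same slot.

Let $\F_k$ be generated by everything that precedes frame $k$, including the models $\bw_{i,k}$ and the gains $\Lambda^k_{i,j}$. The codebook of frame $k$ is independent of $\F_k$. Given $\F_k$ and the codebook, the fading coefficients and the noise at a receiver are independent, with the laws in \eqref{rx}. Thus the gains may be chosen by an adversary who sees all current models, but not the next codebook. Constant gains give the channel of \cite{icc}.

\subsection{Non-Coherent Over-the-Air Exact Penalty}
For each probe $l$, node $i$ removes its own phase and forms
\begin{equation}\label{XY}
r_t=\frac{e^{-\mathrm jt\theta_{i,l}}}{\sqrt{E_s}}[\mathbf y_{i,k}]_{3l-2+t},\qquad
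X=r_1-r_0,\qquad Y=e^{-s}r_0+\frac{r_1-r_2}2.
\end{equation}
It then computes
\begin{equation}\label{dik}
\xi_{i,l}=\operatorname{Im}(X\overline Y),\qquad
\bd_{i,k}=\frac{\pi}{n\,p(s)}\sum_{l=1}^n\xi_{i,l}\,\ba_l.
\end{equation}
Since $4\xi_{i,l}=|X+\mathrm jY|^2-|X-\mathrm jY|^2$, the detector compares the energies of two correlator outputs. It uses neither CSI nor the value of $\sigma^2$.

\subsection{Local state update}
Node $i$ computes one subgradient $\bg_{i,k}$ of $f_i$ at $\bw_{i,k}$, possibly stochastic, and applies \eqref{update}.

\begin{algorithm}[h]
\caption{NCOTA-EP at node $i$}
\begin{algorithmic}[1]
\State Choose $\bw_{i,0}\in\W$.
\For{$k=0,1,\dots$}
\State Draw the shared codebook $(s,\ba_1,\dots,\ba_n)$.
\State Send \eqref{tx} in one slot and receive \eqref{rx} in the other.
\State Compute $\bd_{i,k}$ from \eqref{XY}--\eqref{dik} and update the model by \eqref{update}.
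\EndFor
\end{algorithmic}
\end{algorithm}

Three properties explain the design.
\begin{enumerate}
\item The mean of $\bd_{i,k}$ is $\sum_j\Lambda^k_{i,j}\bk(\bw_{j,k}-\bw_{i,k})$ for an odd map $\bk$. Every neighbor farther away than $\delta_k$ exerts a pull of at least constant strength, however small $\delta_k$ is (Lemma~\ref{mean}).
\item A neighbor that agrees with node $i$ contributes nothing to $X$. The fading noise is therefore controlled by the current disagreement (Lemma~\ref{var}).
\item Coarse scales correct large disagreements, so no bound on disagreement is needed. They are drawn less often and carry more energy per probe, which limits the receiver noise that they add.
\end{enumerate}

\section{Convergence Analysis}\label{conv}
\begin{assumption}\label{A1}
In every frame, $\sum_j\Lambda^k_{i,j}\leq\Lambda^*$ for all $i$, and the Laplacian with weights $\Lambda^k_{i,j}$ has second-smallest eigenvalue at least $\lambda>0$.
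\end{assumption}

\begin{assumption}\label{A2}
Each $f_i$ is $G$-Lipschitz on $\W$, and $f_i+\frac\beta2\|\cdot\|^2$ is convex for some $\beta\geq0$. Moreover, $\E[\|\bg_{i,k}\|^2|\F_k]\leq G^2$, and $\bar\bg_{i,k}\triangleq\E[\bg_{i,k}|\F_k]$ satisfies
\[
f_i(\bu)\geq f_i(\bw_{i,k})+\bar\bg_{i,k}^\top(\bu-\bw_{i,k})-\tfrac\beta2\|\bu-\bw_{i,k}\|^2,\qquad\forall\bu\in\W.
\]
\end{assumption}

Convex losses have $\beta=0$. For bounds on the distance to $\bw^*$ we also use quadratic growth,
\begin{equation}\label{QG}
F(\bw)-F^*\geq\tfrac\mu2\|\bw-\bw^*\|^2,\qquad\forall\bw\in\W,
\end{equation}
which holds if $F$ is $\mu$-strongly convex. Define
\[
\chi=\frac{\Lambda^*}\lambda,\qquad\varepsilon=\frac{\sigma^2}{ME},\qquad q=\frac\lambda\varepsilon .
\]
The trace of the Laplacian gives $(N-1)\lambda\leq N\Lambda^*$, so $\chi\geq1/2$. We call $E\lambda/\sigma^2=q/M$ the SNR of the network.

The setting of \cite{icc} is a special case. There $\lambda=\Lambda^*(1-\rho_2)$, where $\rho_2$ is the second-largest eigenvalue of the mixing matrix. The losses are $L$-smooth, so one can take $G=\max_i\|\nabla f_i(\bw^*)\|+2LR$.

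We measure the error and the disagreement by
\[
\Delta_k(\bu)=\frac1N\sum_i\|\bw_{i,k}-\bu\|^2,\qquad A_k=\frac1{N^2}\sum_{i,j}\|\bw_{i,k}-\bw_{j,k}\|.
\]
Let $\bar\bw_k=\frac1N\sum_i\bw_{i,k}$ and $\hat\bw_{i,K}=\frac1K\sum_{k<K}\bw_{i,k}$. For $\beta>0$ we follow \cite{dd} and measure stationarity through the Moreau envelope $\Phi(\bw)=\min_{\bu\in\W}\{F(\bu)+\beta\|\bu-\bw\|^2\}$. Its gradient is $2\beta(\bw-\hat\bu)$, where $\hat\bu$ is the minimizer.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $c_0=1.2\cdot10^5$. Use fixed parameters $\eta,\gamma,\delta$, so that $S_k=S$, such that
\[
\textup{({\bf C1})}\quad\delta=4c_0\frac dm\Lambda^*\gamma,\qquad\qquad
\textup{({\bf C2})}\quad\frac\eta\gamma\leq\frac\lambda{16G}.
\]
Define
\begin{equation}\label{Sigma}
\Sigma=2c_0d\Big[\frac{\Lambda^*\lambda}m+\Lambda^*\varepsilon+(m+S^2)\varepsilon^2\Big].
\end{equation}
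Then the following hold for every $K\geq1$.

(a) If $\beta=0$, \eqref{QG} holds and $\mu\eta\leq1$, then
\begin{equation}\label{Ta}
\E[\Delta_K(\bw^*)]\leq4R^2e^{-\mu\eta K}+\frac\Sigma\mu\frac{\gamma^2}\eta.
\end{equation}

(b) If $\beta=0$, then
\begin{equation}\label{Tb}
\frac1N\sum_i\E[F(\hat\bw_{i,K})]-F^*\leq\frac{2R^2}{\eta K}+\frac\Sigma2\frac{\gamma^2}\eta.
\end{equation}

(c) If $\beta>0$, $\eta/\gamma\leq\lambda/(96G)$ and all nodes start at $\bw_0$, then
\begin{equation}\label{Tc}
\frac1K\sum_{k<K}\E\big[\|\nabla\Phi(\bar\bw_k)\|^2+4\beta GA_k\big]\leq\frac{2(F(\bw_0)-F^*)}{\eta K}+2\beta\Sigma\frac{\gamma^2}\eta.
\end{equation}
\end{theorem}

The two terms of \eqref{Ta} correspond to the transient and the noise term of \cite[Theorem 1]{icc}. The bias of order $\eta/\gamma$ is absent, so both stepsizes can shrink at the same rate.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold with $\beta=0$. Take $m=\min\{d,\lfloor M/3\rfloor,\lceil q\rceil\}$, $\gamma_k=16G\eta_k/\lambda$, and $\delta_k$ from {\bf C1}. Define
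\[
\tau_K=\chi\Big(1+\frac dM+\frac dq\Big)+\frac d{q^2}\big(1+\ln^2(3+K\sqrt d)\big),
\]
where the logarithm is omitted under profile A. There is an absolute constant $C$ such that:

(a) if \eqref{QG} holds and $\eta_k=\frac2{\mu(k+2)}$, then for all $K\geq1$,
\begin{equation}\label{rate}
\E\Big[\frac1N\sum_i\|\bw_{i,K}-\bw^*\|^2\Big]\leq\frac{CG^2\tau_K}{\mu^2(K+1)};
\end{equation}

(b) if $\eta_k=R/(G\sqrt{\tau_KK})$, then the left side of \eqref{Tb} is at most $CGR\sqrt{\tau_K/K}$.
\end{corollary}

If $M\geq d$ and the SNR is at least one, then $\tau_K=\mathcal O(\chi)$ under profile A and $\tau_K=\mathcal O(\chi+(\ln K)^2/d)$ under profile F. These are the rates stated in the Introduction. Part (b) then has, up to logarithms, the order $GR\sqrt{\chi/K}$ known for distributed dual averaging over noiseless links with known weights \cite{duchi}. For weakly-convex losses, taking $\eta$ and $\gamma$ proportional to $K^{-1/2}$ makes \eqref{Tc} of order $K^{-1/2}$ under profile A and $K^{-1/2}\ln^2K$ under profile F.

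The tuning uses only the bounds $\Lambda^*$ and $\lambda$, never an individual gain. The absolute constants are large and have not been optimized, so our comparisons concern orders of growth.

\section{Lower Bounds}\label{lower}
We now consider arbitrary protocols, with unlimited memory and shared randomness. In each frame, each node queries the exact value and a subgradient of its loss at one point of $\W$. It transmits a signal of energy at most $ME$, which may depend on its oracle answers and on what it received in earlier frames. The protocol may know all average gains, but not the fading realizations. Its error after $K$ frames is the left side of \eqref{rate}, with $\bw_{i,K}$ the output of node $i$.

\begin{theorem}\label{LB}
Fix $G,\mu>0$ and $K\geq1$. In each case below there is a network satisfying Assumption~\ref{A1} on which every protocol has at least the stated error, for some $G$-Lipschitz, $\mu$-strongly convex losses and some subgradient oracle.

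(a) For $N=2$, $\chi=1/2$, $d=8K$ and any $q$: error $G^2/(64\mu^2K)$.

(b) For $N=3K$, $\chi=3K-1$, $d=1$ and any $q$: error $G^2/(108\mu^2)$.

(c) For $N=2$, $\chi=1/2$ and $2K\min\{q,q^2\}\leq d$: error $G^2/(64\mu^2)$.
\end{theorem}

In case (a), with $M=d+1$ and unit SNR, $\tau_K$ is bounded by an absolute constant under either profile. Hence \eqref{rate} is tight there up to a constant, and no dimension-free guarantee has a better exponent. Next, suppose that a guarantee $\tau G^2/(\mu^2K)$ holds for all $K$. Case (b) forces $\tau$ to be at least of order $\chi$, and case (c) forces it to be at least of order $d/q+d/q^2$ when this quantity is large.

These bounds do not show that the products $\chi d/M$ and $\chi d/q$, or the logarithm under profile F, are necessary. Nor do they exclude faster asymptotic rates in a fixed dimension or for smooth losses.

\section{Conclusions}\label{concl}
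The $K^{-1/4}$ rate of NCOTA-DGD is not imposed by the lack of CSI or by its simple update. With phase encoding at random scales, the same update attains the exponent $1/2$. It does so for nonsmooth losses, active constraints and adversarially changing pathloss, and in this generality the exponent is optimal. It remains open whether the logarithm under fixed frame energy can be removed in low dimension.

\appendix
Within a frame we drop the index $k$. For a sign vector $\ba$, define
\[
D(\bv)=\E_\ba\big[H(\ba^\top\bv/\delta)\big],\qquad T_i=\sum_j\Lambda_{i,j}D(\bw_j-\bw_i),\qquad T=\frac1N\sum_iT_i.
\]
Lemmas \ref{mean}--\ref{poincare} are proved at the end of the Appendix.

\begin{proof}[Proof of Theorem \ref{main}]
We first show that, in any frame whose parameters satisfy {\bf C1} and {\bf C2}, every $\F_k$-measurable $\bu\in\W$ satisfies
\begin{equation}\label{step}
\E[\Delta_{k+1}(\bu)|\F_k]\leq\Delta_k(\bu)-\frac{2\eta}N\sum_i\bar\bg_i^\top(\bw_i-\bu)-\frac{\gamma\lambda}8A_k+\gamma^2\Sigma.
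\end{equation}
Since the projection is non-expansive,
\[
\|\bw_{i,k+1}-\bu\|^2\leq\|\bw_i-\bu\|^2+2(\gamma\bd_i-\eta\bg_i)^\top(\bw_i-\bu)+2\gamma^2\|\bd_i\|^2+2\eta^2\|\bg_i\|^2.
\]
Apply Lemma~\ref{mean} and pair the terms $(i,j)$ and $(j,i)$. As $\Lambda$ is symmetric and $\bk$ is odd,
\[
\frac{2\gamma}N\sum_i\E[\bd_i|\F_k]^\top(\bw_i-\bu)
=-\frac\gamma N\sum_{i,j}\Lambda_{i,j}\bk(\bw_j-\bw_i)^\top(\bw_j-\bw_i)\leq-\gamma\delta T.
\]
By Lemma~\ref{var} and {\bf C1},
\[
\frac{2\gamma^2}N\sum_i\E[\|\bd_i\|^2|\F_k]\leq\frac{\gamma\delta}2T+2c_0d\gamma^2\big[\Lambda^*\varepsilon+(m+S^2)\varepsilon^2\big].
\]
The terms in $T$ add up to $-\gamma\delta T/2$. To bound $T$ from below, apply Lemma~\ref{poincare} to $u_i=\ba^\top\bw_i/\delta$ and average over $\ba$. Use $H(u)\geq|u|-1/4$ and Khintchine's inequality $\E|\ba^\top\bv|\geq\|\bv\|/\sqrt2$ \cite{szarek}. This gives
\[
T\geq\frac\lambda e\Big(\frac{A_k}{\sqrt2\,\delta}-\frac14\Big).
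\]
Since $2\sqrt2e<8$, {\bf C1} yields
\[
-\frac{\gamma\delta}2T\leq-\frac{\gamma\lambda}8A_k+\frac{c_0}{2e}\frac dm\Lambda^*\lambda\gamma^2.
\]
Finally, {\bf C2} and $\lambda\leq2\Lambda^*$ give $2\eta^2G^2\leq\Lambda^*\lambda\gamma^2/64$. Adding these estimates and using $m\leq d$ proves \eqref{step}.

\emph{Parts (a) and (b).} For $\beta=0$ and all $i,j$,
\[
\bar\bg_i^\top(\bw_i-\bw^*)\geq f_i(\bw_i)-f_i(\bw^*)\geq f_i(\bw_j)-f_i(\bw^*)-G\|\bw_i-\bw_j\|.
\]
Average over $i,j$ and substitute in \eqref{step}. By {\bf C2}, $2\eta G\leq\gamma\lambda/8$, so the terms in $A_k$ can be dropped:
\begin{equation}\label{cvx}
\E[\Delta_{k+1}(\bw^*)|\F_k]\leq\Delta_k(\bw^*)-\frac{2\eta}N\sum_j\big(F(\bw_j)-F^*\big)+\gamma^2\Sigma.
\end{equation}
Summing over $k$, with $\Delta_0(\bw^*)\leq4R^2$ and Jensen's inequality, gives \eqref{Tb}. Under \eqref{QG}, $U_k\triangleq\E[\Delta_k(\bw^*)]$ satisfies
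\begin{equation}\label{rec}
U_{k+1}\leq(1-\mu\eta)U_k+\gamma^2\Sigma,
\end{equation}
and iterating gives \eqref{Ta}.

\emph{Part (c).} We adapt the argument of \cite{dd}. Let $V_k=\min_{\bu\in\W}\{F(\bu)+\beta\Delta_k(\bu)\}$. Because $\Delta_k(\bu)=\|\bu-\bar\bw_k\|^2+\Delta_k(\bar\bw_k)$, the minimizer $\hat\bu$ is the one that defines $\Phi(\bar\bw_k)$. Put $\varrho=\|\bar\bw_k-\hat\bu\|$, so that $\|\nabla\Phi(\bar\bw_k)\|=2\beta\varrho$. The minimized function is $\beta$-strongly convex, hence $F(\bar\bw_k)-F(\hat\bu)\geq\frac32\beta\varrho^2$.

The function $\varphi(x)=\min\{\beta x^2/2,2Gx\}$ is $4G$-Lipschitz on $[0,\infty)$. Assumption~\ref{A2}, which implies $\|\bar\bg_i\|\leq G$, gives
\begin{align*}
\bar\bg_i^\top(\bw_i-\hat\bu)&\geq f_i(\bw_i)-f_i(\hat\bu)-\varphi(\|\bw_i-\hat\bu\|)\\
&\geq f_i(\bar\bw_k)-f_i(\hat\bu)-\tfrac\beta2\varrho^2-5G\|\bw_i-\bar\bw_k\|.
\end{align*}
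Since $\frac1N\sum_i\|\bw_i-\bar\bw_k\|\leq A_k$, the average over $i$ is at least $\beta\varrho^2-5GA_k$. Now use $V_{k+1}\leq F(\hat\bu)+\beta\Delta_{k+1}(\hat\bu)$, \eqref{step} and $\gamma\lambda/8\geq12\eta G$ to obtain
\[
\E[V_{k+1}|\F_k]\leq V_k-\frac\eta2\big(\|\nabla\Phi(\bar\bw_k)\|^2+4\beta GA_k\big)+\beta\gamma^2\Sigma.
\]
Summing over $k$, with $V_0\leq F(\bw_0)$ and $V_K\geq F^*$, proves \eqref{Tc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (a), \eqref{QG} and Lipschitz continuity give $\|\bw-\bw^*\|\leq2G/\mu$ on $\W$, so $R\leq2G/\mu$. In case (b) we may assume $K\geq\tau_K$, because the objective gap never exceeds $2GR$. In both cases $G\eta_k\geq R/(2K)$ for $k<K$. Therefore
\[
\delta_k=64c_0\frac dm\chi G\eta_k\geq\frac{13R}K,\qquad\text{and so}\qquad S_k\leq\ln(3+K\sqrt d).
\]
The choice of $m$ gives $1/m\leq1/d+5/M+1/q$ and $m/q^2\leq2\chi/q+1/q^2$. Thus \eqref{Sigma}, evaluated in frame $k$, satisfies $\Sigma_k\leq10c_0\lambda^2\tau_K$. It follows that $\gamma_k^2\Sigma_k\leq B\eta_k^2$, with $B=2560c_0G^2\tau_K$.

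Part (b) now follows from \eqref{Tb}. For part (a), recall that \eqref{rec} was proved frame by frame. Multiplying it by $(k+1)(k+2)$ gives
\[
(k+1)(k+2)U_{k+1}\leq k(k+1)U_k+4B/\mu^2.
\]
Summing over $k<K$ yields $U_K\leq4B/(\mu^2(K+1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LB}]
Let $\W$ be the ball of radius $G/(2\mu)$ about the origin. Each loss below is $\frac\mu2\|\bw\|^2$ plus a convex $G/2$-Lipschitz function that depends on a sign vector $\bb$. It is therefore $G$-Lipschitz on $\W$. It suffices to bound the error averaged over $\bb$. In (a) and (c), the two nodes are joined by a link of constant gain $\lambda/2$.

(a) We use the classical maximum function \cite{ny}, with a sign-revealing argument as in \cite{bgp}. Let
\[
f_1(\bw)=f_2(\bw)=\frac\mu2\|\bw\|^2+\frac G2\max_l\big(-[\bb]_l[\bw]_l\big),\qquad\text{so that}\qquad\bw^*=\frac G{2\mu d}\bb.
\]
On a query $\bw$, the oracle inspects the signs $[\bb]_l$ in order of decreasing $|[\bw]_l|$, breaking ties by index. It stops at the first $l$ with $[\bb]_l[\bw]_l\leq0$. This index attains the maximum and determines the answer. If there is no such index, all signs have been inspected and the answer is again determined.

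Each newly inspected sign stops the scan with conditional probability at least $1/2$. The $2K$ queries thus inspect at most $4K=d/2$ distinct signs in expectation. Given the inspected signs and all randomness of the protocol and channel, the outputs are fixed and the other signs are uniform. Each node therefore has mean-square error at least $\frac d2\big(\frac G{2\mu d}\big)^2=\frac{G^2}{64\mu^2K}$.

(b) We use the moving star of \cite{kovalev}. In frame $k=0,\dots,K-1$, node $K+k+1$ is alone in its slot and has gain $\lambda$ to every other node. The second Laplacian eigenvalue is $\lambda$, and $\Lambda^*=(3K-1)\lambda$. Let $f_i(w)=\frac\mu2w^2-\frac G2bw$ for $i\leq K$ and $f_i(w)=\frac\mu2w^2$ otherwise. Then $w^*=bG/(6\mu)$.

Leaves hear only the center. By induction, at the start of frame $k$ the observations of nodes $K+k+1,\dots,N$ do not depend on $b$. So the outputs of the last $K$ nodes are independent of $b$, and the error is at least $\frac13\big(\frac G{6\mu}\big)^2$.

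(c) Let $f_1(\bw)=\frac\mu2\|\bw\|^2-\frac G{2\sqrt d}\bb^\top\bw$ and $f_2(\bw)=\frac\mu2\|\bw\|^2$, so that $\bw^*=G\bb/(4\mu\sqrt d)$. Given the past and the signal $\mathbf x$ of node 1, node 2 receives a $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I+\frac\lambda2\mathbf x\mathbf x^{\mathrm H})$ vector. With $x=\lambda\|\mathbf x\|^2/(2\sigma^2)\leq q/2$, its relative entropy with respect to pure noise is
\[
x-\ln(1+x)\leq\tfrac12\min\{q,q^2\}.
\]
Let $Z$ consist of the shared randomness and all signals received by node 2. The chain rule and convexity of relative entropy give $I(\bb;Z)\leq\frac K2\min\{q,q^2\}\leq d/4$. By Pinsker's inequality and independence of the signs,
\[
\E\big\|\E[\bb|Z]\big\|^2\leq2\sum_lI([\bb]_l;Z)\leq2I(\bb;Z)\leq d/2.
\]
Every estimate of $\bb$ from $Z$ thus has mean-square error at least $d/2$. The error of node 2 is at least $G^2/(32\mu^2)$, and averaging over the two nodes completes the proof.
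\end{proof}

\begin{lemma}\label{mean}
There is an odd map $\bk:\mathbb R^d\to\mathbb R^d$, common to all nodes in the frame, such that $\E[\bd_i|\F_k]=\sum_j\Lambda_{i,j}\bk(\bw_j-\bw_i)$ and $\bv^\top\bk(\bv)\geq\delta D(\bv)$ whenever $\|\bv\|\leq2R$.
\end{lemma}
\begin{proof}
Condition on $\F_k$ and the codebook, and fix a probe $l$. Let $\vartheta_j=\theta_{j,l}-\theta_{i,l}$, $z_j=e^{\mathrm j\vartheta_j}$ and $\nu=\sigma^2/E_s$. Then $r_t=\sum_jh_{i,j}z_j^t+\zeta_t$, with independent $\zeta_t\sim\mathcal{CN}(0,\nu)$. Hence
\begin{equation}\label{XYexp}
\begin{aligned}
X&=\sum_jh_{i,j}(z_j-1)+\zeta_1-\zeta_0,\\
Y&=\sum_jh_{i,j}\Big(e^{-s}+\frac{z_j(1-z_j)}2\Big)+e^{-s}\zeta_0+\frac{\zeta_1-\zeta_2}2.
\end{aligned}
\end{equation}
It follows that
\[
\E[X\overline Y]=\sum_j\Lambda_{i,j}\Big(e^{-s}(z_j-1)-\tfrac12\overline{z_j}\,|z_j-1|^2\Big)+\nu\big(\tfrac12-e^{-s}\big).
\]
The last term is real, so $\E[\xi_{i,l}]=\sum_j\Lambda_{i,j}(e^{-s}+1-\cos\vartheta_j)\sin\vartheta_j$.

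Now average over the codebook; $\bd_i$ is integrable by Lemma~\ref{var}. This gives the first claim, with
\[
\bk(\bv)=\pi\E_\ba\big[\ba\,\Psi(\pi\ba^\top\bv/\delta)\big],\qquad
\Psi(x)=\int\big(e^{-s}+1-\cos(xe^{-s})\big)\sin(xe^{-s})\,\mathrm ds,
\]
where the integral is over the support of $p$. The function $\Psi$ is odd, and $|\ba^\top\bv|\leq2R\sqrt d$. It therefore suffices to prove that
\begin{equation}\label{psi}
x\Psi(x)\geq H(x/\pi)\qquad\text{for }0<x\leq2\pi R\sqrt d/\delta.
\end{equation}
Let $\alpha=e^{-S}$ under profile F and $\alpha=0$ under profile A. Then $\alpha\leq1/2$ and $\alpha x\leq1/2$. Substituting $y=xe^{-s}$,
\[
\Psi(x)=\frac{\cos(\alpha x)-\cos x}x+J(x)-J(\alpha x),\qquad J(x)\triangleq\int_0^x\frac{(1-\cos y)\sin y}y\,\mathrm dy.
\]
If $x\leq\pi$, then $J(x)\geq J(\alpha x)$ and $\cos(\alpha x)\geq\cos(x/2)\geq\cos^2(x/2)$. Hence $x\Psi(x)\geq\sin^2(x/2)\geq(x/\pi)^2$.

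Suppose that $x\geq\pi$. We have $1-\cos y\geq(2y/\pi)^2$ on $[0,\pi/2]$, and $1-\cos y\geq2y/\pi$ on $[\pi/2,\pi]$. Integration by parts therefore gives
\[
J(x)=\frac{(1-\cos x)^2}{2x}+\int_0^x\frac{(1-\cos y)^2}{2y^2}\,\mathrm dy\geq\frac1{3\pi}+\frac1\pi.
\]
Also, $J(\alpha x)\leq\int_0^{1/2}\frac{y^2}2\,\mathrm dy=\frac1{48}$ and $\cos(\alpha x)-\cos x\geq-\frac18$. Thus $\Psi(x)\geq\frac4{3\pi}-\frac1{8\pi}-\frac1{48}\geq\frac1\pi$, which proves \eqref{psi}.
\end{proof}

\begin{lemma}\label{var}
$\displaystyle\E[\|\bd_i\|^2|\F_k]\leq c_0d\Big[\frac{\Lambda^*T_i}m+\Lambda^*\varepsilon+(m+S^2)\varepsilon^2\Big]$.
\end{lemma}
\begin{proof}
All expectations are conditional on $\F_k$. First fix the codebook, and let $Q=\sum_j\Lambda_{i,j}|z_j-1|^2\leq4\Lambda^*$. By \eqref{XYexp}, $X$ and $Y$ are circular complex Gaussian variables with
\[
\E|X|^2=Q+2\nu,\qquad\E|Y|^2\leq2e^{-2s}\Lambda^*+\tfrac12Q+\tfrac32\nu.
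\]
Such variables satisfy $\E|X|^4=2(\E|X|^2)^2$. By the Cauchy--Schwarz inequality and $5Q\nu\leq Q^2+\frac{25}4\nu^2$,
\[
\E[\xi_{i,l}^2]\leq(Q+2\nu)(4e^{-2s}\Lambda^*+Q+3\nu)\leq12\Lambda^*Q+8e^{-2s}\Lambda^*\nu+13\nu^2.
\]
Moreover,
\[
|z_j-1|^2\leq\min\{\vartheta_j^2,2|\vartheta_j|\}\leq\pi^2e^{-s}H\big(\ba_l^\top(\bw_j-\bw_i)/\delta\big),
\]
so the mean of $Q$ over $\ba_l$ is at most $\pi^2e^{-s}T_i$.

The probes are dependent, because they share the fading $\mathbf h=(h_{i,j})_j$. Given $s$ and $\mathbf h$, however, the pairs $(\ba_l,\xi_{i,l})$ are i.i.d. The entries of $\ba_1$ are orthonormal random variables, so Bessel's inequality gives $\|\E[\xi_{i,1}\ba_1|s,\mathbf h]\|^2\leq\E[\xi_{i,1}^2|s,\mathbf h]$. Since $n\leq d$,
\[
\E\Big[\Big\|\frac1n\sum_l\xi_{i,l}\ba_l\Big\|^2\,\Big|\,s,\mathbf h\Big]\leq\Big(\frac dn+1\Big)\E[\xi_{i,1}^2|s,\mathbf h]\leq\frac{2d}n\E[\xi_{i,1}^2|s,\mathbf h].
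\]
Averaging over $\mathbf h$ and $s$, we obtain
\[
\E\|\bd_i\|^2\leq2\pi^2d\big[12\pi^2\Lambda^*T_iI_1+8\Lambda^*I_2+13I_3\big],
\]
where
\[
I_1=\int\frac{e^{-s}}{np}\,\mathrm ds,\qquad I_2=\int\frac{e^{-2s}\nu}{np}\,\mathrm ds,\qquad I_3=\int\frac{\nu^2}{np}\,\mathrm ds.
\]
Under profile F, we have $\nu=3n\varepsilon$, $1/p\leq\min\{8e^{s/4},2S\}$ and $me^{-s/2}\leq n\leq me^{-s/2}+1$. Hence
\[
I_1\leq\frac{32}m,\qquad I_2\leq\frac{96}7\varepsilon,\qquad I_3\leq9(32m+2S^2)\varepsilon^2.
\]
Under profile A, we have $\nu=9m\varepsilon e^{-s/2}$, and
\[
I_1=\frac{16}{3m},\qquad I_2=\frac{48}7\varepsilon,\qquad I_3=432m\varepsilon^2.
\]
In both cases the three resulting coefficients are at most $768\pi^4$, $224\pi^2$ and $11232\pi^2$, each of which is less than $c_0$.
\end{proof}

\begin{lemma}\label{poincare}
Under Assumption~\ref{A1}, all $u_1,\dots,u_N\in\mathbb R$ satisfy
\[
\sum_{i,j}\Lambda_{i,j}H(u_i-u_j)\geq\frac\lambda{eN}\sum_{i,j}H(u_i-u_j).
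\]
\end{lemma}
\begin{proof}
We compare $H$ with a kernel of negative type \cite{schoenberg}, namely
\[
\tilde H(u)\triangleq|u|-1+e^{-|u|}=\frac1\pi\int_0^\infty\frac{|e^{\mathrm j\omega u}-1|^2}{\omega^2(1+\omega^2)}\,\mathrm d\omega.
\]
The identity follows from $\frac2\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\mathrm d\omega=|u|$ and $\frac2\pi\int_0^\infty\frac{1-\cos\omega u}{1+\omega^2}\mathrm d\omega=1-e^{-|u|}$.

The eigenvalue bound in Assumption~\ref{A1} states that $\sum_{i,j}\Lambda_{i,j}|v_i-v_j|^2\geq\frac\lambda N\sum_{i,j}|v_i-v_j|^2$ for all complex $v_1,\dots,v_N$. Taking $v_i=e^{\mathrm j\omega u_i}$ and integrating over $\omega$ gives
\[
\sum_{i,j}\Lambda_{i,j}\tilde H(u_i-u_j)\geq\frac\lambda N\sum_{i,j}\tilde H(u_i-u_j).
\]
For $0<u\leq1$, $\tilde H(u)/u^2=\int_0^1(1-y)e^{-uy}\mathrm dy$ lies in $[1/e,1/2]$. For $u\geq1$, $\tilde H(u)/u=\int_0^1(1-e^{-uy})\mathrm dy$ lies in $[1/e,1]$. Thus $H/e\leq\tilde H\leq H$, and the claim follows.
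\end{proof}

\end{document}
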